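\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{On the Depth of Rational ReLU Neural Networks:\\ A Proof by Counting Lattice Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The function $F_n=\max\{0,x_1,\dots,x_n\}$ is the standard test case for the power of depth in ReLU networks. Averkov, Hojny, and Merkert [ICLR~2025] proved that representing $F_n$ with $N$-ary fractions as weights takes at least $\lceil\log_p(n+1)\rceil$ hidden layers, for every prime $p$ not dividing $N$. Their proof uses mixed volumes and polyhedral subdivisions, and a later one uses tropical intersection products.

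We prove the full theorem by counting lattice points modulo $p$. The geometric work is reduced to one application of $|X\cup Y|=|X|+|Y|-|X\cap Y|$. No volumes, faces, or fans appear. The argument also bounds the power of $p$ that must divide $\lambda$ if $\lambda F_n$ is represented with integer weights at a given depth.
\end{abstract}

\section{Introduction}

How many hidden layers a ReLU network needs in order to represent a function exactly depends on the numbers that are allowed as weights. This dependence has mostly been studied for
\[
  F_n(x)\coloneqq\max\{0,x_1,\dots,x_n\}.
\]
A binary tree of pairwise maxima represents $F_n$ with $\lceil\log_2(n+1)\rceil$ hidden layers \citep{abmm}. \citet{hbds} conjectured that no network does better, and \citet{hhl} proved this for integer weights. For rational weights the conjecture fails \citep{bakaev}, and two hidden layers are now known to suffice for all $n$ \citep{brunck,zimmermann}.

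The following theorem of \citet[Thm.~2]{ahm} explains what such shallow networks must pay: their denominators have to involve every small prime. By an \emph{$N$-ary fraction} we mean a number $z/N^t$ with integers $z$ and $t\ge0$.

\begin{thm}\label{thm:main1}
Suppose that $n,N\ge1$ are integers and that the prime $p$ is not a divisor of $N$. If a ReLU network with $k$ hidden layers represents $F_n$ and all its weights are $N$-ary fractions, then $k\ge\lceil\log_p(n+1)\rceil$.
\end{thm}

The widths are unrestricted, and the biases may be any real numbers. The choice $N=1$, $p=2$ is the theorem of \citet{hhl}. The choice $N=10$, $p=3$ covers floating-point weights.

\begin{cor}
With decimal fractions as weights, $F_n$ has no representation with fewer than $\lceil\log_3(n+1)\rceil$ hidden layers.
\end{cor}

Taking the smallest admissible prime leads to the second main result of \citet[Thm.~4]{ahm}.

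\begin{thm}\label{thm:main2}
For some absolute constant $c>0$ and all integers $n,N\ge3$, the depth of a ReLU network that represents $F_n$ with $N$-ary fractions as weights is at least $c\cdot\frac{\ln n}{\ln\ln N}$.
\end{thm}

The contribution of this article is a short and elementary proof of Theorem~\ref{thm:main1}. It takes no result about neural networks from the literature, and the deepest fact about convexity that it uses is that a point outside a polytope can be separated from it by a hyperplane. As a by-product, it gives the following refinement.

\begin{thm}\label{thm:multiplier}
Let $\lambda=p^am$, where $p$ is a prime, $a\ge0$ is an integer, and $m$ is a positive integer not divisible by $p$. If a ReLU network with $k$ hidden layers and integer weights represents $\lambda F_n$, then $k+a\ge\lceil\log_p(n+1)\rceil$.
\end{thm}

\myparagraph{Outline}
The remainder of this section fixes the network model and reviews earlier proofs. Section~\ref{sec:strategy} describes the idea and collects the standard preliminaries. The new argument is in Sections~\ref{sec:periods} and~\ref{sec:obstruction}, and the three theorems are derived in Section~\ref{sec:main}. Section~\ref{sec:conclusions} closes with an open question.

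\myparagraph{Basic Notation for ReLU Networks}
We write $\N$ for the positive and $\Z_+$ for the non-negative integers. Let $\sigma(y)=\max\{0,y\}$, acting on vectors entry by entry. A \emph{ReLU network} with $k\in\Z_+$ \emph{hidden layers}, and \emph{depth} $k+1$, is a sequence of affine maps $t_i(y)=W_iy+b_i$, $i=1,\dots,k+1$, of matching dimensions. It \emph{represents} the function
\[
  t_{k+1}\circ\sigma\circ t_k\circ\dots\circ\sigma\circ t_1\colon\R^n\to\R .
\]
The matrices $W_i$ hold the \emph{weights} and the vectors $b_i$ the \emph{biases}. Let $\ReLU_n^{\Z,0}(k)$ consist of the functions on $\R^n$ represented with $k$ hidden layers, integer weights, and zero biases. For $k=0$, these are the linear forms with integer coefficients. For $k\ge1$, each of them is an integer linear combination of functions $\max\{0,g\}$ with $g\in\ReLU_n^{\Z,0}(k-1)$.

\myparagraph{Related Literature}
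We know of two earlier proofs of Theorem~\ref{thm:main1}. The original one, by \citet{ahm}, extends a parity argument of \citet{hhl} and tracks normalized volumes of faces modulo $p$. The other, by \citet{myrisiotis}, uses an intersection product on weighted cones modeled on \citet{ar}. It is designed to be carried out in bounded arithmetic and to produce an input on which a shallow network errs.

Several ingredients of our proof come from earlier work. The translation of networks into polytopes goes back to \citet{znl}, and we use it in the form given by \citet{hertrich} and \citet{hhl}. The removal of biases is due to \citet{hbds}. The plan of clearing denominators and then working modulo $p$ in dimension $p^k$ is that of \citet{ahm}. We also claim no novelty for the identity in Lemma~\ref{lem:cover}. In the polytope algebra of \citet{mcmullen}, it gives the relation $([C]-[A])([C]-[B])=0$ for $C=\conv(A\cup B)$. An analogous relation in the setting of mixed volumes appears in \citet{esterov}, and the ``locality of rectification'' of \citet{myrisiotis} plays the corresponding role for intersection products. What is new, as far as we know, is to apply this identity to lattice-point counts and to use their periodicity as the invariant of a network.

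The least $\lambda$ for which $\lambda F_n$ has an integer representation with two hidden layers is studied by \citet{cheng}, who attributes the notion to Tallavarjula and Rastegar. Theorem~\ref{thm:multiplier} gives a divisor of this number.

\section{Proof Strategy and Theoretical Concepts}\label{sec:strategy}

In the language of polytopes, a layer of a network forms convex hulls of unions and then Minkowski sums. An invariant has to survive both steps. The invariant of \citet{ahm} is that, after $k$ layers, all faces of dimension $p^k$ have normalized volume divisible by $p$. For Minkowski sums, this needs the multilinearity and integrality of mixed volumes. For convex hulls, it needs a subdivision into joins of faces, a divisibility rule for the volume of a join, and an induction over the dimensions of faces. \citet{myrisiotis} has to establish instead that his product is balanced, commutative, invariant under refinement, and integral.

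Our invariant is that adding the polytope to any lattice polytope leaves the number of lattice points unchanged modulo $p$. Minkowski sums preserve this property by definition. The convex hull of a union regains it after dilation by $p$, by inclusion--exclusion for two sets. So $k$ layers cost a dilation by $p^k$, and one binomial coefficient shows that this is too little for the standard simplex of dimension $p^k$.

\myparagraph{Some Basic Notation}
Throughout, $p$ is a prime and $\equiv_p$ denotes congruence modulo $p$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$. For $A,B\subseteq\R^n$ and $r\ge0$, put $A+B\coloneqq\{a+b: a\in A,\ b\in B\}$ and $rA\coloneqq\{ra: a\in A\}$.

\subsection{Basic Properties of Lattice Polytopes}

A \emph{lattice polytope} is the convex hull of a non-empty finite subset of $\Z^n$. It may have any dimension. If $A$ and $B$ are lattice polytopes, so are $A+B$, $\conv(A\cup B)$, and $rA$ for $r\in\Z_+$.

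\myparagraph{Support Functions}
The \emph{support function} of a polytope $P$ is $h_P(x)\coloneqq\max_{y\in P}x^\top y$. The definition gives
\[
  h_{A+B}=h_A+h_B,\qquad h_{rA}=rh_A\quad(r\ge0),\qquad h_{\conv(A\cup B)}=\max\{h_A,h_B\}.
\]
By hyperplane separation,
\begin{equation}\label{eq:separation}
  z\in P\quad\Longleftrightarrow\quad x^\top z\le h_P(x)\ \text{ for all }x\in\R^n .
\end{equation}
In particular, $h_P$ determines $P$, and $iP+jP=(i+j)P$ for $i,j\ge0$. The function $F_n$ is the support function of the simplex $\Delta_n\coloneqq\conv\{0,e_1,\dots,e_n\}$.

\myparagraph{Counting Lattice Points}
Let $G(P)\coloneqq|P\cap\Z^n|$. For $r\in\Z_+$, the lattice points of $r\Delta_n$ are the vectors in $\Z_+^n$ with coordinate sum at most $r$, so $G(r\Delta_n)=\binom{r+n}{n}$. If $n=p^t$ with $t\in\Z_+$, then $(1+z)^n\equiv_p1+z^n$ as polynomials in $z$. Raising both sides to the power $m+1$ and comparing the coefficients of $z^n$ gives
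\begin{equation}\label{eq:simplex}
  G(nm\Delta_n)=\binom{n(m+1)}{n}\equiv_p m+1\qquad\text{for } n=p^t \text{ and } m\in\N .
\end{equation}

\subsection{Reduction to Integer Weights and Zero Biases}

The following reduction is standard \citep{hbds,ahm}.

\begin{lem}\label{lem:reduction}
Let $f\colon\R^n\to\R$ satisfy $f(rx)=rf(x)$ for all $r>0$, and let $M\in\N$. If $f$ is represented with $k$ hidden layers and weights in $\frac1M\Z$, then $M^{k+1}f\in\ReLU_n^{\Z,0}(k)$.
\end{lem}

\begin{proof}
Multiply all biases by $\varepsilon>0$. Since $\sigma$ commutes with positive scalars, the new network outputs $\varepsilon f(x/\varepsilon)=f(x)$. For fixed $x$, the output is continuous in $\varepsilon\in\R$, so the network with zero biases also represents $f$. In that network, multiplying each of the $k+1$ weight matrices by $M$ makes the weights integers and multiplies the output by $M^{k+1}$.
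\end{proof}

\section{Results and Proofs}

We first show how lattice-point counts behave under a single convex hull, then pass to networks, and finally test the resulting condition on the simplex.

\subsection{Periodicity of Lattice-Point Counts Modulo a Prime}\label{sec:periods}

Call a lattice polytope $P\subseteq\R^n$ a \emph{period} if
\[
  G(Q+P)\equiv_p G(Q)\qquad\text{for every lattice polytope }Q\subseteq\R^n .
\]
A single lattice point is a period, and the Minkowski sum of two periods is a period. Convex hulls are handled by the next lemma, which contains all the geometry that we need.

\begin{lem}\label{lem:cover}
Let $A,B,Q\subseteq\R^n$ be lattice polytopes and $C=\conv(A\cup B)$. Then
\[
  G(Q+2C)=G(Q+C+A)+G(Q+C+B)-G(Q+A+B).
\]
\end{lem}

\begin{proof}
Put $X=Q+C+A$ and $Y=Q+C+B$. By inclusion--exclusion, it suffices to show
\[
  X\cup Y=Q+2C\qquad\text{and}\qquad X\cap Y=Q+A+B .
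\]
As $A,B\subseteq C$, both $X$ and $Y$ lie in $Q+2C$ and contain $Q+A+B$. Two inclusions remain.

Every point of $C$ has the form $sa+(1-s)b$ with $a\in A$, $b\in B$, and $s\in[0,1]$. If $s\ge\frac12$, then twice this point is
\[
  \bigl((2s-1)a+(2-2s)b\bigr)+a\ \in\ C+A .
\]
If $s\le\frac12$, then twice this point lies in $C+B$, by symmetry. Hence $Q+2C\subseteq X\cup Y$.

Since $h_C=\max\{h_A,h_B\}$, we have
\[
  \min\{h_X,h_Y\}=h_Q+\max\{h_A,h_B\}+\min\{h_A,h_B\}=h_{Q+A+B}.
\]
By~\eqref{eq:separation}, this gives $X\cap Y\subseteq Q+A+B$.
\end{proof}

\begin{example}
In the plane, take $Q=A=\{0\}$ and $B=\conv\{e_1,e_2\}$, so that $C=\Delta_2$. The segment $B$ cuts the triangle $2\Delta_2$ into the triangle $\Delta_2$ and the trapezoid $\Delta_2+B$. The lemma reads $6=3+5-2$.
\end{example}

\begin{prop}\label{prop:hull}
If $A$ and $B$ are periods and $C=\conv(A\cup B)$, then $pC$ is a period.
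\end{prop}

\begin{proof}
Modulo $p$, the summands $A$ and $B$ in Lemma~\ref{lem:cover} can be deleted. This leaves
\[
  G(Q+2C)\equiv_p 2G(Q+C)-G(Q)
\]
for every lattice polytope $Q$. Applying this with $Q+jC$ in place of $Q$ shows that the numbers $a_j=G(Q+jC)$, $j\in\Z_+$, form an arithmetic progression modulo $p$. Therefore $a_p\equiv_p a_0+p(a_1-a_0)\equiv_p a_0$.
\end{proof}

\subsection{Modular Obstruction on Lattice Points for $k$ Hidden Layers}\label{sec:obstruction}

Each hidden layer now costs one application of Proposition~\ref{prop:hull}.

\begin{thm}\label{thm:obstruction}
If $P\subseteq\R^n$ is a lattice polytope with $h_P\in\ReLU_n^{\Z,0}(k)$, then $G(p^kP)\equiv_p1$.
\end{thm}

\begin{proof}
Let $H\coloneqq\{h_A-h_B: A,B\text{ periods}\}$. This is a group under addition, because sums of periods are periods. We show by induction on $k$ that
\[
  p^kf\in H\qquad\text{for all }f\in\ReLU_n^{\Z,0}(k).
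\]
For $k=0$, we have $f=h_{\{a\}}-h_{\{0\}}$ for some $a\in\Z^n$. For $k\ge1$, since $H$ is a group, it is enough to treat $f=\max\{0,g\}$ with $g\in\ReLU_n^{\Z,0}(k-1)$. By induction, $p^{k-1}g=h_A-h_B$ for some periods $A$ and $B$. With $C=\conv(A\cup B)$, we get
\[
  p^kf=p\max\{0,h_A-h_B\}=p\max\{h_A,h_B\}-ph_B=h_{pC}-h_{pB}.
\]
Here $pC$ is a period by Proposition~\ref{prop:hull}, and $pB$ is a sum of periods. This completes the induction.

Now take $f=h_P$. Then $p^kh_P=h_A-h_B$ for some periods $A$ and $B$, that is, $p^kP+B=A$. Hence
\[
  G(p^kP)\equiv_p G(p^kP+B)=G(\{0\}+A)\equiv_p G(\{0\})=1.\qedhere
\]
\end{proof}

For instance, $G(4\Delta_4)=70$ is even, so two hidden layers with integer weights cannot represent $F_4$.

\subsection{Proofs of Main Results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
Assume that $k<\lceil\log_p(n+1)\rceil$, which means $p^k\le n$. Setting all but the first $p^k$ inputs to zero, we may assume $n=p^k$. Some power of $N$ is a common denominator of the weights. By Lemma~\ref{lem:reduction}, there is thus a power $m$ of $N$ with $h_{m\Delta_n}=mF_n\in\ReLU_n^{\Z,0}(k)$. Theorem~\ref{thm:obstruction} and~\eqref{eq:simplex} give
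\[
  1\equiv_p G(p^km\Delta_n)\equiv_p m+1 .
\]
So $p$ divides $m$, and hence $N$, a contradiction.
\end{proof}

For Theorem~\ref{thm:main2}, we bound the least prime not dividing $N$, as \citet{ahm} do. Chebyshev's estimate is enough for this: there is a constant $\gamma>0$ such that, for all $x\ge2$, the number $\pi(x)$ of primes up to $x$ is at least $\gamma x/\ln x$ \citep[Thm.~7]{hw}.

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Let $p$ be the least prime not dividing $N$. All smaller primes divide $N$, so $N\ge2^{\pi(p)-1}$. Using $\ln p\le\sqrt p$ and $N\ge3$, we obtain
\[
  \gamma\sqrt p\le\pi(p)\le1+\log_2N\le3\ln N .
\]
Thus $\ln p\le2\ln\ln N+2\ln(3/\gamma)$. Since $\ln\ln N\ge\ln\ln3>0$, it follows that $c\ln p\le\ln\ln N$ for an absolute constant $c>0$. By Theorem~\ref{thm:main1}, the depth is at least $\ln n/\ln p\ge c\ln n/\ln\ln N$.
\end{proof}

The refinement only requires a different choice of the dimension.

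\begin{proof}[Proof of Theorem~\ref{thm:multiplier}]
If the claim fails, then $p^{k+a}\le n$, and as before we may assume $n=p^{k+a}$. Lemma~\ref{lem:reduction} with $M=1$ gives $h_{\lambda\Delta_n}\in\ReLU_n^{\Z,0}(k)$. Since $p^k\lambda=nm$, Theorem~\ref{thm:obstruction} and~\eqref{eq:simplex} yield $1\equiv_p G(nm\Delta_n)\equiv_p m+1$. This contradicts $p\nmid m$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The depth bounds of \citet{hhl} and \citet{ahm} follow from one counting identity and the fact that an arithmetic progression modulo $p$ repeats after $p$ steps. The proof is short because the definition of a period quantifies over all lattice polytopes $Q$. This makes sums and differences, and with them the widths of the layers, irrelevant. The dimension and the primality of $p$ enter only through the count~\eqref{eq:simplex} for the simplex.

It remains to understand how much of the arithmetic of shallow networks is visible to lattice-point counts. By Theorem~\ref{thm:multiplier}, if $\lambda\in\N$ and $\lambda F_n$ is represented with two hidden layers and integer weights, then $\lambda$ is a multiple of
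\[
  L_n\coloneqq\prod_{p\text{ prime},\ p^2\le n}p^{\lceil\log_p(n+1)\rceil-2}.
\]

\begin{question}
Can $L_nF_n$ be represented with two hidden layers and integer weights for every $n$?
\end{question}

The answer is yes for $n\le3$ by the binary tree, and for $n\in\{4,5\}$ by \citet[Thm.~1.1]{cheng}. For $n=6$ we have $L_6=2$, and the same result shows that the least multiplier is either $2$ or $6$.

\end{document}
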